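# Conditional-Cover Join: Semantic Joins at Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic join asks a large language model (LLM) which pairs of records satisfy a natural language condition. Featurized decompositions avoid most of these calls by first applying a logical formula over extracted features. Existing methods guarantee recall, but can spend quadratically many calls even when a linear-cost decomposition exists. We present Conditional-Cover Join (CCJ), which also guarantees cost. CCJ searches for one feature at a time, yet competes with the best CNF over $s$ predicates that has slightly higher recall. For equality features and joins of bounded degree skew, **its cost is within a polylogarithmic factor of optimal for constant $s$, and within $n^{o(1)}$ for $s=o(\log n)$**. Similar bounds hold for numbers, dates, short token sets and, in self-joins, doubling metrics. We also prove three limits. With $O(\log n)$ predicates, no algorithm avoids quadratic cost. Under Gap-ETH, efficient search for a single conjunction loses a nearly linear factor. For unrestricted distances, a guarantee like ours would detect juntas in fixed-parameter time.

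## 1 Introduction

Semantic joins support entity matching, multi-label classification and the cross-referencing of documents. A direct implementation calls an LLM on every pair of records. Featurized-Decomposition Join (FDJ), due to Zeighami, Shankar and Parameswaran [1], instead extracts features from each record and filters the pairs with a CNF of cheap comparisons. Only the surviving pairs go to the LLM.

FDJ guarantees recall, but has no guarantee relative to the cheapest decomposition. Its authors show that finding that decomposition is NP-hard, and they use a greedy heuristic. The loss can be large. Consider two tables of $\nu$ police reports each, matched one-to-one. Each report has a date, a location and an officer, drawn independently from $\sqrt\nu$ values. In every match, one random feature is extracted wrongly. The rule "two of the three features agree" keeps all matches and admits $O(\nu)$ pairs. However, no single feature has recall $0.9$. Given these three features and that target, FDJ's greedy step adds no clause and labels all $\nu^2$ pairs.

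Exhaustive search repairs this example, but its running time has the size of the decomposition in the exponent. It is also unavailable when features come from an LLM, which can suggest a useful feature but cannot enumerate combinations. In ordinary classification, searching one feature at a time can fail completely: no single bit of a parity predicts its value.

We show that joins behave differently. **Whenever a small, cheap decomposition exists, a nearly as cheap one can be built one feature at a time**, subject to conditions on distances and degrees stated in Sections 2 and 3. The matches that the decomposition misses may be arbitrary, and we assume no independence among features.

The reason is a counting argument. A cheap decomposition spreads its matches over many small blocks. If no single feature splits a large group of records, then the matches in that group use few values of each feature. They therefore occupy few blocks, and few small blocks hold few matches. So when the search gets stuck, it is stuck mostly on matches that it can afford to lose.

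**Contributions.**

- We present CCJ, and prove that it meets the recall target at near-optimal cost (Theorem 7.1).
- We implement its search in time linear in the number of candidate comparisons, evaluating unused features on only a small sample of records (Corollary 7.2).
- We explain why the output cannot be a single conjunction, and why the size and the distances of the benchmark must be restricted (Theorems 4.1–4.3).

## 2 Preliminaries

**Semantic Joins.** The input consists of tables $L$ and $R$, with $n=|L|+|R|$ records and $N=|L||R|$ pairs. One LLM call reveals whether a pair belongs to a fixed set $Y$ of *matches*. Let $m=|Y|$. Given $T$ and $\delta$, an algorithm must output only matches, and must output at least $Tm$ of them with probability at least $1-\delta$. Cost bounds assume $m\ge1$.

**Featurized Decompositions.** A *featurization* consists of an extraction function for each table and a distance. A *predicate* tests whether that distance is at most a threshold. A *decomposition* $\Pi$ is a CNF of predicates without negations. We identify $\Pi$ with the set of pairs it admits. Its recall is $|\Pi\cap Y|/m$.

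**Cost Model.** Labeling a pair costs one call, as does extracting one feature from one record. A decomposition that is known in advance thus costs $|\Pi|$ calls, plus $n$ for each featurization it uses.

**Skew.** Let $D_L$ and $D_R$ be the largest number of matches of a record in $L$ and in $R$. The *skew* is

$$\Delta=\frac{D_L}{m/|L|}\cdot\frac{D_R}{m/|R|}=\frac{D_LD_RN}{m^2}\ge1 .$$

A join is *one-to-one* if $Y$ is a perfect matching, in which case $\Delta=1$. A *self-join* has $L=R$ and symmetric $Y$.

## 3 CCJ Overview & Key Covers

### 3.1 Overview and Terminology

CCJ first samples some matches. It then builds a union of equi-joins that contains enough of the sample. Finally, it labels the pairs in this union.

**Keys.** A *key* assigns a left value to each record of $L$ and a right value to each record of $R$, using one featurization. A pair *agrees* on the key if its two values are equal. A null value agrees with nothing. A key is *local* if a record's value depends only on that record's feature.

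We fix a finite set $\mathcal K$ of candidate keys before sampling. It may be an explicit list, or the set of all keys with short descriptions.

**Covers.** A set of keys *covers* a predicate if every pair satisfying the predicate agrees on one of them. We use two kinds of cover.

- A cover is *inner* if every pair that agrees on one of its keys satisfies the predicate.
- In a self-join, a cover is *diagonal* if any two records, possibly equal, that have the same non-null left value for one of its keys satisfy the predicate.

Common predicates have small covers.

1. *Equality* is a single key.
2. *Numbers and dates* with $w$ bits have inner covers of size $2(w+1)$. Split the interval of values close to the left record into maximal dyadic intervals. There are at most two of each length. A key compares one of them with the dyadic interval of that length containing the right record's value.
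3. *Sharing a token*, for sets of at most $w$ tokens, has an inner cover of size $w^2$, with one key per pair of positions. A Jaccard threshold needs at most $4^{w+1}$ keys, indexed by the two set sizes and the positions of the shared tokens.
4. *A metric with doubling constant $\lambda$* has a diagonal cover of size $\lambda^3$. For threshold $\theta$, assign each record to a nearest center of a $\theta/2$-net. The $j$-th key compares the left record's center with the $j$-th center within $2\theta$ of the right record's center.

The keys in the first three cases are local.

**Definition 3.1.** An *$(s,\kappa)$-decomposition* is a CNF over at most $s$ distinct predicates, each covered by at most $\kappa$ keys of $\mathcal K$. The covers are either all inner or all diagonal.

The number of clauses is unrestricted. We may also treat a whole clause as one predicate, so a CNF with $s$ clauses of width $w$ is an $(s,w\kappa)$-decomposition.

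**Benchmark.** Fix a recall margin $0<\gamma\le1-T$. Among the $(s,\kappa)$-decompositions with recall at least $T+\gamma$, let $\Pi^*$ admit the fewest pairs. We compare against $n+|\Pi^*|$. This benchmark chooses its features, formula and thresholds with knowledge of every label.

### 3.2 Challenges and Roadmap

A key that helps at one step may be unrelated to $\Pi^*$, and may lead to a dead end. We must show that dead ends cost little recall. Section 4 identifies what cannot be achieved. Section 5 describes the search for one key, Section 6 combines keys, and Section 7 gives the final algorithm. All proofs are in Appendix A.

## 4 Limits on Minimum Cost Joins

All joins in this section are one-to-one, with $|L|=|R|=\nu$. We write $f$ for an arbitrary computable function.

First, optimizing over single conjunctions is hard even with a very large margin in recall.

**Theorem 4.1.** *Assume Gap-ETH and fix $0<\varepsilon<1/2$. Given all labels and at most $\nu^\varepsilon$ equality predicates, no algorithm with running time $f(s)\,\mathrm{poly}(\nu)$ distinguishes these cases:*

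- *Some conjunction of $s$ predicates has recall at least $1-\varepsilon$ and admits at most $\nu^{1+\varepsilon}$ pairs.*
- *Every conjunction with recall at least $\varepsilon$ admits at least $\varepsilon\nu^{2-\varepsilon}$ pairs.*

CCJ avoids this obstacle by returning a union of conjunctions.

Second, no amount of computation allows an algorithm to compete with all decompositions of logarithmic size.

**Theorem 4.2.** *There are $4\lceil\log_2\nu\rceil$ equality predicates such that every one-to-one join equals a CNF over them. For fixed $T>0$, reaching recall $T$ with probability $1/2$ requires $\Omega(\nu^2)$ calls on some such join.*

Third, some restriction on distances appears necessary. An *$s$-junta* is a Boolean function that depends on at most $s$ coordinates.

**Theorem 4.3.** *Fix $T,c>0$ and consider token-sharing predicates on sets of unbounded size. Suppose an algorithm running in time $f(s)\,\mathrm{poly}(\nu)$ has the following property: whenever the join equals a CNF over $s$ of at most $\nu^c$ given predicates, it reaches recall $T$ using at most $f(s)\nu^{2-c}$ pair labels, with probability at least $2/3$.*

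*Then uniform examples in $\{0,1\}^d$ labeled by a nonconstant $s$-junta can be distinguished from randomly labeled examples, with constant advantage, in time $f'(s)\,\mathrm{poly}(d)$ for some function $f'$.*

To our knowledge, all algorithms for this task take time $d^{\Omega(s)}$; see [12].

## 5 Candidate Key Generation

### 5.1 Conditional Cost to Cover

FDJ judges a feature by its *cost to cover* a match, the number of false positives needed to admit that match. We use a version conditioned on the keys already chosen.

For a set $A$ of keys and a pair $e=(x,y)$ that agrees on all of them, let

$$c_A(e)=|\{y'\in R:(x,y')\text{ agrees on every key of }A\}|.$$

Otherwise let $c_A(e)=\infty$. A *pass* is a set $P(A,b)=\{e:c_A(e)\le b\}$. It is an equi-join with oversized blocks removed, and it contains at most $|L|b$ pairs.

**Parameters.** Fix $0<\eta\le1$, which controls how many records are used to test a feature. Define

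$$\alpha=\frac{\gamma}{16\kappa},\qquad \sigma=s\ln\frac1\alpha,\qquad \Lambda=\Big(2+\frac{\ln n}{\sigma}\Big)^{\sigma},$$

$$J=\Big\lceil\frac{2s}{\eta}\ln\Big(2+\frac{\ln n}{\sigma}\Big)\Big\rceil,\qquad \tau=\frac{\gamma\alpha^{J+s}}{8},\qquad \xi=\frac{\gamma\tau}{32}.$$

The quantity $\Lambda$ determines our approximation factor. We have $e^\sigma\le\Lambda^2$, $1+\ln n\le\Lambda$ and $\alpha^{-(J+s)}\le\Lambda^{2/\eta}e^{2\sigma}$. Hence

$$J,\quad 1/\gamma,\quad (16\kappa)^s,\quad 1/\tau,\quad 1/\xi\quad\text{are all at most }\Lambda^{O(1/\eta)}.\tag{1}$$

**Levels.** Given a *base* $B\ge1$, we lower the cost to cover through the levels

$$B_\ell=Be^{h_\ell},\qquad h_\ell=\Big(1-\frac{\eta}{2s}\Big)^{\ell}\ln n,\qquad \ell=0,1,2,\dots$$

These satisfy $B_0\ge|R|$ and $B_J\le Be^\sigma$. By Bernoulli's inequality,

$$B_\ell/B_{\ell+j}\le\exp\big(j\eta h_\ell/(2s)\big).\tag{2}$$

### 5.2 Proposing a Key

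CCJ accesses $\mathcal K$ only through a *proposer*. The proposer receives a key set $A$, a level $\ell$, and a multiset $E$ of sampled matches with $c_A(e)\le2B_\ell$.

A *proposal* is a key $g$ and a jump $j\in\{1,\dots,s+1\}$. It is *valid* if

$$|\{e\in E:c_{A\cup\{g\}}(e)\le2B_{\ell+j}\}|\ge\alpha^j|E|.\tag{3}$$

It is *strong* if (3) holds with $B_{\ell+j}$ in place of $2B_{\ell+j}$. The proposer is *complete* if it returns a valid proposal whenever a strong one exists.

The proposer could be an LLM that is shown examples, as in [1]. CCJ extracts each proposed key on all records and checks (3), so a poor proposer affects only cost. For an explicit list of keys, we can implement a complete proposer by sampling.

**Lemma 5.1.** *Suppose the keys are local. One proposer call can be made complete with probability at least $1-\delta'$ by evaluating each featurization on $O\big(|E|\,n^\eta\ln(2s|E||\mathcal K|/\delta')\big)$ records.*

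## 6 Logical Expression Formulation

### 6.1 Building Passes

Algorithm 1 takes a multiset $S$ of $k$ sampled matches. Each round adds keys until it reaches level $J$ or gets *stuck*. In the first case it keeps a pass. In the second it gives up on the matches that it was following.

**Algorithm 1:** `build-passes`$(S,B)$

1. Set $U\leftarrow S$ and $C\leftarrow\emptyset$.
2. While $|U|>\gamma k/8$, run a round:
   - Set $A\leftarrow\emptyset$, $\ell\leftarrow0$ and $E\leftarrow U$.
   - While $\ell<J$ and the proposer returns a valid $(g,j)$, replace $E$ by the set in (3), add $g$ to $A$, and add $j$ to $\ell$.
   - If $\ell\ge J$, set $C\leftarrow C\cup P(A,2B_J)$.
   - Remove $E$ from $U$.
3. Return $C$.

Each pass is an equality predicate on a derived feature, so $C$ is itself a featurized decomposition.

**Example.** For the police reports, choosing the date keeps about two thirds of the matches and lowers their cost to cover to about $\sqrt\nu$. Adding the location keeps half of those and lowers it to a constant on average. Further rounds can find the other two pairs of features.

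**Lemma 6.1.** *With any proposer, each round removes more than $\tau k$ samples and makes at most $J$ proposer calls. There are at most $1/\tau$ rounds, and $|C|\le2e^\sigma|L|B/\tau$.*

### 6.2 Why Stuck Rounds Lose Little

The definitions below are used only in the analysis. Assume $\Pi^*\ne L\times R$, so that every admitted pair satisfies some predicate.

**Witnesses.** Let $e\in Y\cap\Pi^*$. For each predicate that $e$ satisfies, choose the first key of its cover on which $e$ agrees. These keys form the *witness* $G(e)$. A witness has between $1$ and $s$ keys, and there are at most $(\kappa+1)^s\le(2\kappa)^s$ possible witnesses.

The *block* $Q(e)=Q_L\times Q_R$ consists of the pairs whose two records have the same values as $e$ on $G(e)$. We call $e$ *light* if

$$|Y\cap Q(e)|\le\mu,\qquad\text{where }\ \mu=\frac{16(2\kappa)^sD_LD_R|\Pi^*|}{\gamma m}.$$

**Lemma 6.2.** *At least $(T+15\gamma/16)m$ matches are light.*

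**Crowded Matches.** Fix $B$, $A$ and $\ell$. The *drop* $d_g(e)$ is the number of $j\in\{1,\dots,s+1\}$ with $c_{A\cup\{g\}}(e)\le B_{\ell+j}$. A light match is *crowded* at $(B,A,\ell)$ if

$$c_A(e)\le2B_\ell\qquad\text{and}\qquad\sum_{g\in G(e)}d_g(e)\le s.$$

Informally, the witness keys of a crowded match isolate it together, but each does little alone. Such matches are the obstacle to searching one key at a time. Our main lemma shows that they are rare, whichever keys were chosen earlier.

**Lemma 6.3.** *For every $B$, $A$ and $\ell$, at most $(16\kappa)^s\mu|R|/B$ matches are crowded.*

In particular, at most a $\xi$ fraction of the matches are crowded once

$$B\ge B^*:=\frac{(16\kappa)^s\mu|R|}{\xi m}.$$

**Lemma 6.4.** *Suppose the proposer is complete and $S$ contains at least $(T+15\gamma/16-\xi)k$ light matches. Suppose also that at most $2\xi k$ samples are crowded at $(B,A,\ell)$ whenever $|A|\le J$ and $\ell<J$. Then $C$ contains at least $(T+\gamma/2)k$ samples.*

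## 7 Final Algorithm and Extensions

**Final Algorithm.** We do not know $B^*$, so we find a suitable base by doubling. Set

$$F=6J\Lambda(|\mathcal K|+2)^{J/\tau},\qquad k=\Big\lceil\frac{\ln(6F/\delta)}{2\xi^2}\Big\rceil .$$

**Algorithm 2:** CCJ

1. Label uniform pairs, drawn with replacement, until $k$ draws are matches. Call these draws $S$. If every pair has been labeled first, return the exact join.
2. For each power of two $B<n$ in increasing order, compute $C\leftarrow$ `build-passes`$(S,B)$. Stop when $C$ contains at least $(T+\gamma/2)k$ samples. If this never happens, set $C\leftarrow L\times R$.
3. Label $C$ and return its matches.

Write $\Gamma=\Lambda^{O(1/\eta)}\ln^2(2|\mathcal K|/\delta)$, with an absolute constant in the exponent.

**Theorem 7.1.** *For every join and every proposer, CCJ returns only matches, makes at most $\Gamma$ proposer calls, and has recall at least $T$ with probability at least $1-\delta$. If the proposer is complete, then with probability at least $1-\delta$ it both meets this target and makes at most*

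$$\Gamma\cdot\big(n+\Delta|\Pi^*|\big)$$

*LLM calls outside the proposer.*

**Corollary 7.2.** *Suppose $\mathcal K$ is an explicit list of local keys from $r$ featurizations. Using Lemma 5.1, with probability at least $1-\delta$ CCJ reaches recall $T$ with at most*

$$\Gamma\cdot\big(n+\Delta|\Pi^*|+rn^\eta\big)$$

*LLM calls in total. Its running time is $\Gamma\cdot(n+\Delta|\Pi^*|+|\mathcal K|n^\eta)$, counting calls, key evaluations and hash operations as unit steps.*

For nonlocal keys, we extract all features and check (3) exactly for every key. This replaces $n^\eta$ by $n$, apart from the time to construct the covers.

**Size of the Factor.** Fix $\gamma,\eta,\delta$, and let $|\mathcal K|$ be polynomial in $n$.

- If $s$ and $\kappa$ are constant, then $\Gamma$ is polylogarithmic.
- If $s\log(2\kappa)=o(\log n)$, then $\Gamma=n^{o(1)}$. This covers every CNF over $o(\log n)$ equality predicates, or over $o(\log n/\log\log n)$ predicates on $O(\log n)$-bit numbers.
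- In general $\Lambda\le(2/\varepsilon)^\sigma n^\varepsilon$ for every $0<\varepsilon\le1$. So the exponent of the running time does not depend on $s$.

For example, consider a one-to-one join with at most $n^{1-\eta}$ candidate equality features. If some decomposition over $o(\log n)$ of them has recall $T+\gamma$ and near-linear cost, then CCJ makes $n^{1+o(1)}$ calls. At $O(\log n)$ predicates, Theorem 4.2 forces $\Omega(n^2)$.

**Arbitrary Metrics.** Metrics without small covers, such as high-dimensional angular distance, can be handled by relaxing the benchmark's thresholds.

**Corollary 7.3.** *Fix $s,\gamma,\delta$ and $c\ge8$, and consider $r\le\mathrm{poly}(n)$ metric featurizations. Let $\Pi$ be a decomposition over $s$ predicates with recall at least $T+\gamma$, and let $\Pi_c$ multiply its thresholds by $c$. For large $n$, a polynomial-time algorithm reaches recall $T$ with at most $rn+n^{O((s/c)\log c)}(n+\Delta|\Pi_c|)$ calls, with probability at least $1-\delta$.*

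## 8 Related Work

**LLM-Powered Joins.** LOTUS [2] and BARGAIN [3] calibrate thresholds on a proxy score. CascadeFilter [4] and ACTIS [5] calibrate pairs of thresholds, and Uber-Join [6] gives precision and cost guarantees for table joins. FDJ [1] supplies our problem, the feature feedback loop and the unconditional cost to cover. We know of no earlier method, short of enumeration, that nearly matches the best decomposition at a recall target.

**Blocking.** Sequential covering by conjunctions appears in Michelson and Knoblock [7]. Bilenko, Kamath and Mooney [8] use red-blue set cover, which has a polynomial approximation factor, and build candidate conjunctions greedily. CBLOCK [9] proves NP-hardness and gives a greedy heuristic for blocking trees. Dynamic blocking [10] splits oversized blocks with further keys. Our passes have this familiar form. The new parts are the level schedule, the rule for abandoning matches, and the comparison with every small CNF.

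**Techniques.** Counting frequent values is standard in join algorithms [14], as is rewriting inequalities as equi-joins [15]. Kearns and Mansour [16] analyze one-split-at-a-time learning under a weak learning assumption. Here Lemma 6.3 derives the existence of a useful key from the existence of a cheap decomposition. Our sampling analysis is an Occam argument [17]. The hardness proofs use label-list decoding [18] and the comparison of true with random labels [19].

## 9 Conclusion

We showed that a semantic join can run at nearly the cost of its best small decomposition, without finding that decomposition and without searching over combinations of features. The result is asymptotic: the exponents in $\Gamma$ are large, and we have not evaluated CCJ experimentally. It also needs a recall margin, and it weakens as skew grows. The best possible dependence on $s$ and $\Delta$ remains open.

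## A Proofs

### A.1 Proof of Theorem 4.1

We use the following consequence of [11]. Assume Gap-ETH and fix $\zeta>0$. Consider 2-CSPs with $t$ variables, alphabet $\Sigma$, and a constraint on every pair of variables. No algorithm with running time $f(t)\,\mathrm{poly}(|\Sigma|)$ distinguishes satisfiable instances from those in which every assignment satisfies at most a $\zeta$ fraction of the constraints.

*Reduction.* Let $s=\binom t2$, and let $W=[t]\times\Sigma$ be the set of labels. Choose $p\in(\varepsilon/(2t),\varepsilon/t]$ with $1/p$ a power of two. Affine maps over a binary field give a family $\Omega$ of subsets $Z\subseteq W$ in which labels appear pairwise independently with probability $p$, and $|W|^2\le|\Omega|=O(|W|^2/\varepsilon^2)$.

Put $q=\lceil|\Omega|^{1/(\varepsilon s)}\rceil$. Both tables are $[q]^s\times\Omega$, with coordinates indexed by constraints. Each record matches its copy. Then $\nu\le2^s|\Omega|^{1+1/\varepsilon}$ and $|\Omega|\le\nu^\varepsilon$.

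Create a key for each constraint $\{i,j\}$ and each pair $(a,b)$ satisfying it. On the record $(z,Z)$, its left value is $z_{ij}$. Its right value is $z_{ij}$ if $Z$ contains neither $(i,a)$ nor $(j,b)$, and null otherwise. There are at most $|W|^2\le\nu^\varepsilon$ keys.

Suppose a conjunction mentions $u$ constraints and a set $W_0$ of labels. Its recall is $\rho=\Pr[Z\cap W_0=\emptyset]$, and it admits exactly $\rho\nu^2q^{-u}$ pairs.

*Completeness.* A satisfying assignment gives $s$ keys with $u=s$ and $|W_0|=t$. The recall is at least $1-pt\ge1-\varepsilon$. At most $\nu|\Omega|\le\nu^{1+\varepsilon}$ pairs are admitted.

*Soundness.* Chebyshev's inequality gives $\rho\le1/(p|W_0|)$, so $\rho\ge\varepsilon$ implies $|W_0|\le2t/\varepsilon^2$. Let $b_0=8/\varepsilon^3$. At most $\varepsilon t/4$ variables have more than $b_0$ labels in $W_0$, and they touch at most $\varepsilon s/2$ constraints.

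Give each mentioned variable a random one of its labels in $W_0$. Every other mentioned constraint is satisfied with probability at least $b_0^{-2}$, so there are at most $b_0^2\zeta s$ of them. Taking $\zeta=\varepsilon/(2b_0^2)$ gives $u\le\varepsilon s$. Hence $q^u\le\nu^\varepsilon$, and at least $\varepsilon\nu^{2-\varepsilon}$ pairs are admitted. ∎

### A.2 Proofs of Theorems 4.2 and 4.3

**Lemma A.1.** *Suppose $Y$ is a uniformly random perfect matching, independent of the features. An algorithm that labels at most $q\le t\nu/(3e^2)$ pairs finds $t\ge1$ distinct matches with probability at most $1/3$.*

*Proof.* Fix the features and the algorithm's randomness. Assume it never repeats a query, and stop it at the $t$-th match. The positions of the positive answers determine the transcript, so there are at most $\binom qt$ successful transcripts. Each fixes $t$ pairs of $Y$, and so has probability at most $(\nu-t)!/\nu!\le(e/\nu)^t$. The total is at most $(e^2q/(t\nu))^t\le1/3$. ∎

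*Proof of Theorem 4.2.* Number the records of each table in binary. For each table, bit position and bit value, take the predicate asserting that the record from that table has that bit. This is an equality with a constant on the other side.

For each non-match $(x,y)$, include the clause saying that the left record differs from $x$ in some bit or the right record differs from $y$ in some bit. The resulting CNF equals $Y$.

The features do not depend on $Y$. Apply Lemma A.1 with $t=\lceil T\nu\rceil$, after labeling $t$ of the output pairs. The algorithm needs at least $t\nu/(3e^2)-t$ calls. ∎

*Proof of Theorem 4.3.* Choose $\nu\le f'(s)\,\mathrm{poly}(d)$ with $2d\le\nu^c$ and $f(2s)\nu^{2-c}+\nu\le T\nu^2/(3e^2)$. Draw a random perfect matching $Y$. Give each match its own positive example $z(x,y)$, and each non-match its own negative example. Each label has probability at least $2^{-s}$, so $O(2^s\nu^2)$ examples suffice with probability $0.99$. Answer "random" if they do not.

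For each coordinate $i$ and bit $b$, define a token-set feature. Records $x$ and $y$ both receive the token $(x,y)$ exactly when $z_i(x,y)=b$. So they share a token exactly in that case.

Run the algorithm with parameter $2s$, within its time and label limits. Answer "junta" if it outputs at least $T\nu$ pairs, all of them matches.

With junta labels, $Y$ equals a CNF over $2s$ predicates, so we answer "junta" with probability at least $0.65$. With random labels, the features are independent of $Y$, and Lemma A.1 bounds this probability by $1/3$. ∎

### A.3 Proof of Lemma 5.1

For each $e=(x,y)\in E$, draw $M$ records uniformly with replacement from the $c_A(e)$ right records that agree with $x$ on $A$. Evaluate all featurizations on these records and on $x$ and $y$.

If $e$ agrees on $g$, let $\hat c_g(e)$ be $c_A(e)$ times the fraction of draws that agree with $x$ on $g$. Otherwise let $\hat c_g(e)=\infty$. Return any $(g,j)$ for which at least $\alpha^j|E|$ matches have $\hat c_g(e)\le\frac32B_{\ell+j}$.

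By (2), $p_0:=B_{\ell+j}/c_A(e)\ge1/(2n^\eta)$. Chernoff bounds give the following.

- If $c_{A\cup\{g\}}(e)\le B_{\ell+j}$, then $e$ fails the test with probability at most $\exp(-Mp_0/12)$.
- If $c_{A\cup\{g\}}(e)>2B_{\ell+j}$, then $e$ passes the test with probability at most $\exp(-Mp_0/16)$.

There are at most $2s|E||\mathcal K|$ tests. With $M=\lceil32n^\eta\ln(2s|E||\mathcal K|/\delta')\rceil$, none errs except with probability $\delta'$. In that case every strong proposal qualifies, and every qualifying proposal is valid. ∎

### A.4 Proof of Lemma 6.1

By (3), each round maintains $|E|\ge\alpha^\ell|U|$ and $c_A(e)\le2B_\ell$ for all $e\in E$. The final level is at most $J+s$, so the round removes more than $\alpha^{J+s}\gamma k/8=\tau k$ samples. Proposer calls occur at distinct levels below $J$. Each pass has at most $2|L|B_J\le2e^\sigma|L|B$ pairs. ∎

### A.5 Proof of Lemma 6.2

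Fix a witness $G$ and consider the distinct blocks $Q(e)$ with $G(e)=G$. Their left sides are disjoint.

With inner covers, every pair of $Q(e)$ satisfies every predicate that $e$ satisfies. Since the CNF has no negations, $Q(e)\subseteq\Pi^*$. Also

$$|Y\cap Q|^2\le(D_L|Q_L|)(D_R|Q_R|)=D_LD_R|Q|.$$

With diagonal covers, the same reasoning gives $Q_L\times Q_L\subseteq\Pi^*$. Since $D_L=D_R$, we have $|Y\cap Q|^2\le D_LD_R|Q_L|^2$.

In both cases $\sum_Q|Y\cap Q|^2\le D_LD_R|\Pi^*|$. Summing over witnesses,

$$\sum_{e\in Y\cap\Pi^*}|Y\cap Q(e)|\le(2\kappa)^sD_LD_R|\Pi^*|=\frac{\mu\gamma m}{16}.$$

So at most $\gamma m/16$ of the admitted matches are not light. At least $(T+\gamma)m$ matches are admitted. ∎

### A.6 Proof of Lemma 6.3

Group the crowded matches by their witness $G=\{g_1,\dots,g_t\}$ and their drops $(j_1,\dots,j_t)$. Since $t\le s$ and $\sum_ij_i\le s$, there are at most $(2\kappa)^s\binom{2s}{s}\le(8\kappa)^s$ groups. Fix one group.

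For a match $e$ in this group, let $a$ be its vector of values on $A$, and let $v_i$ be its value on $g_i$. At most $2B_\ell$ right records have the values $a$. Since $j_i\le s$, the definition of the drop shows that more than $B_{\ell+j_i+1}$ right records have the values $(a,v_i)$.

Different values belong to disjoint sets of records. Hence there are at most $|R|/B_{\ell+j_1+1}$ possibilities for $(a,v_1)$. Given $a$, there are at most $2B_\ell/B_{\ell+j_i+1}$ possibilities for each further $v_i$.

By (2), and because $\sum_i(j_i+1)\le2s$, the number of possibilities for $(a,v_1,\dots,v_t)$ is at most

$$2^s\,\frac{|R|}{B_\ell}\prod_{i=1}^t\frac{B_\ell}{B_{\ell+j_i+1}}\le2^s\,\frac{|R|}{B_\ell}\,e^{h_\ell}=2^s\,\frac{|R|}{B}.$$

Each possibility determines the block $Q(e)$, which holds at most $\mu$ matches because $e$ is light. Multiplying by $\mu$ and by the number of groups proves the lemma. ∎

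### A.7 Proof of Lemma 6.4

Consider a round that is stuck at $(A,\ell,E)$. The proposer is complete, so no strong proposal exists. Therefore every key $g\in\mathcal K$ satisfies

$$\sum_{e\in E}d_g(e)<|E|\sum_{j=1}^{s+1}\alpha^j\le2\alpha|E|.$$

The covers of $\Pi^*$ contain at most $s\kappa$ keys. Their total drop over $E$ is thus at most $2s\kappa\alpha|E|=s\gamma|E|/8$. So at most $\gamma|E|/8$ light matches of $E$ have witness drops summing to more than $s$.

Every other light match of $E$ is crowded. By hypothesis and Lemma 6.1, there are at most $2\xi k=\gamma\tau k/16\le\gamma|E|/16$ of these.

The sets removed in different rounds are disjoint, so stuck rounds remove at most $3\gamma k/16$ light samples in total. At most $\gamma k/8$ samples remain in $U$ at the end. All other light samples were removed in a round that reached level $J$, and lie in that round's pass. The fraction of $S$ in $C$ is therefore at least

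$$T+\frac{15\gamma}{16}-\xi-\frac{3\gamma}{16}-\frac{\gamma}{8}\ge T+\frac\gamma2 .\qquad∎$$

### A.8 Proofs of Theorem 7.1 and Corollary 7.2

If $m=0$, the algorithm returns the exact join. Otherwise we may regard $S$ as $k$ independent uniform matches, since stopping early only returns the exact answer at lower cost.

*Uniform estimates.* There are at most $2\Lambda$ bases. For each base, an output of Algorithm 1 is specified by at most $1/\tau$ sets of at most $J$ keys. Consider the following subsets of $Y$:

- the matches in each possible output;
- the light matches;
- the crowded matches at each $(B,A,\ell)$ with $|A|\le J$ and $\ell<J$.

There are at most $F$ such sets, and the family does not depend on $S$. By Hoeffding's inequality, except with probability $\delta/3$, the fraction of $S$ in each set is within $\xi$ of its fraction of $Y$. Assume this holds.

*Recall.* An accepted output has recall at least $T+\gamma/2-\xi\ge T$. The fallback has recall $1$. Neither fact depends on the proposer.

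*Extraction.* By Lemma 6.1 there are at most $2\Lambda J/\tau$ proposer calls. Checking each proposal costs at most $n$ LLM calls.

*Sampling.* By a Chernoff bound, $\lceil2kN/m\rceil$ draws suffice except with probability $e^{-k/4}\le\delta/3$. Since $|\Pi^*|\ge\gamma m$ and $D_LD_R\ge1$, we have $N/m\le\Delta|\Pi^*|/\gamma$. By (1), $k\le\Lambda^{O(1/\eta)}\ln(2|\mathcal K|/\delta)$.

*Refinement.* If $\Pi^*=L\times R$, then $|C|\le|\Pi^*|$. Otherwise, Lemmas 6.2–6.4 show that the output for every base $B\ge B^*$ is accepted.

The least base $1,2,4,\dots$ that is at least $B^*$ is at most $2B^*+1$. If it is below $n$, the algorithm stops no later than that base. If not, then $N\le|L|(2B^*+1)$. In either case Lemma 6.1 gives

$$|C|\le\frac{2e^\sigma|L|(2B^*+1)}{\tau},\qquad\text{where}\qquad |L|B^*=\frac{16(32\kappa^2)^s}{\gamma\xi}\,\Delta|\Pi^*|.$$

By (1), the three costs sum to at most $\Gamma\cdot(n+\Delta|\Pi^*|)$. This proves the theorem, with failure probability at most $2\delta/3$.

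For the corollary, apply Lemma 5.1 to every proposer call with $\delta'=\delta\tau/(6\Lambda J)$. All calls are complete except with probability $\delta/3$. Since $|E|\le k$, each featurization and each key is evaluated on at most $\Gamma n^\eta$ records. Each pass is computed by a hash join in time $O(Jn)$ plus its size. ∎

### A.9 Proof of Corollary 7.3

We use the following consequence of [13, Lemma 3.1]. For every metric on at most $n$ points, every $\theta>0$ and every $c\ge8$, one can efficiently sample a partition into parts of diameter at most $c\theta$, such that each ball of radius $\theta$ lies inside one part with probability at least $n^{-16/c}$.

Take $\kappa=\lceil n^{16/c}\ln(2n)\rceil$ such partitions. With probability at least $1/2$, every ball of radius $\theta$ lies inside a part of one of them. Check this, and repeat if it fails. Viewed as keys, these partitions form an inner cover of a predicate that lies between thresholds $\theta$ and $c\theta$. Threshold zero is an equality.

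Do this for each featurization and each of its at most $N$ realized distances. Round the thresholds of $\Pi$ down to realized distances, deleting any predicate that no pair satisfies. Replacing each predicate by its union of keys gives an $(s,\kappa)$-decomposition between $\Pi$ and $\Pi_c$. Thus $|\Pi^*|\le|\Pi_c|$.

Finally, $\sigma=(16s/c+o(1))\ln n$, so $\Lambda=n^{O((s/c)\log c)}$. Extract all features, and apply Theorem 7.1 with $\eta=1$ and a proposer that checks every key. ∎
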